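# Can an infinitely wide attention layer in the NTK parametrization learn what no kernel can?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a softmax attention layer of width $n$ in the neural tangent kernel (NTK) parametrization, with scores scaled by $n^{-s}$. All weights start as standard Gaussians and are trained together by gradient descent. For the usual exponent $s=1/2$, the network learns a disjunction of $k$ keywords among $d$ tokens to squared error $\varepsilon$ from $\mathrm{poly}(k,1/\varepsilon)\,e^{O(\sqrt{\log d})}$ samples, whenever this number is at most $d$. The guarantee is uniform over all widths $n\ge\mathrm{poly}(d)$. On one family of input distributions, $d^{o(1)}$ samples suffice for the network, while every kernel method needs $d^{\omega(1)}$. On another, every fixed feature map needs dimension and norm $\exp(d^{\Omega(1)})$ to reach a constant error. For every $s\ne1/2$, the infinitely wide network fails on the second family.

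*Keywords:* attention; neural tangent kernel; infinite width; sample complexity; kernel lower bounds

## 1. Introduction

The NTK theory describes wide networks through kernel methods. In the NTK parametrization, a fully connected network trained by gradient descent becomes a linear model as its width grows [1,2]. The same holds for a large class of other architectures [3]. Every lower bound for kernels then applies to the network.

Networks that provably outperform kernels are known [4–8]. These results leave the above limit, by using finite width, mean-field scaling, special initializations or models, or large layerwise steps.

It is also known that the tangent kernel need not be constant at infinite width. Liu, Zhu and Belkin [9] showed this for nonlinear outputs and bottlenecks. For nonlinear differential operators, Zhou and Yan [10] and Bonfanti et al. [11] factored the kernel into an inner Gram matrix and the derivative of an outer nonlinearity, and [10] studied its dependence on a scaling exponent $s$. We use this factorization below. Littwin et al. [12] derived the limiting dynamics of bottleneck networks and observed improved performance in experiments. A changing kernel does not by itself imply a statistical advantage, and these papers do not prove one.

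The issue arises for ordinary attention. With scores scaled by $1/n$, or with infinitely many heads, one obtains Gaussian and kernel limits [13,14]. With the usual $1/\sqrt n$ and finitely many heads, the limit at initialization is non-Gaussian [15,16]. Wu et al. [17] proved convergence of the training loss under both scalings. Feature-learning limits under other parametrizations appear in [18,19]. Attention is known to represent sparse functions efficiently [20], and gradient descent learns sparse token selection in a directly parametrized model [21]. These works leave the following question open:

> Can a standard layer in the NTK parametrization, trained by plain gradient descent from Gaussian initialization, outperform every kernel method however wide it is?

We prove that it can. To our knowledge, this is the first superpolynomial separation from kernels that persists at infinite width in this parametrization.

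A document is a set of tokens, encoded by $x\in\{0,1\}^d$. A class token $0$ is always present, so $x_0=1$. The network has one attention head, a residual connection, and a linear readout at the class token:

$$
f_\theta(x)=\frac{w^\top}{\sqrt n}\Big(e_0+\frac{W_O}{\sqrt n}\frac{W_V}{\sqrt n}\sum_{j=0}^d p_j(x)e_j\Big),\qquad
p_j(x)\propto x_j\exp\Big(\frac1{n^s}\Big(\frac{W_Qe_0}{\sqrt n}\Big)^{\!\top}\frac{W_Ke_j}{\sqrt n}\Big),
\tag{1}
$$

where $\sum_jp_j(x)=1$. The parameter $\theta$ consists of $w,e_0,\dots,e_d\in\mathbb R^n$ and the four $n\times n$ matrices. Its entries are initially independent $\mathcal N(0,1)$ variables.

Write $\langle\cdot\rangle$ for the average over $m$ independent training examples $(x,y)$. We train by

$$
\theta_{i+1}=\theta_i-\tfrac h4\nabla_\theta\mathcal L(\theta_i),\qquad \mathcal L=\tfrac12\langle r^2\rangle,\qquad r=y-f_\theta(x).
\tag{2}
$$

The factor $1/4$ only fixes the unit of time. Let $\theta(t)$ be the linear interpolation with $\theta(ih)=\theta_i$. Time derivatives are right derivatives, and $h=0$ means gradient flow.

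Section 2 states the results, and Section 3 applies them to two families of distributions. The proofs are in the appendices.

## 2. The wide attention layer versus general kernels

Throughout, $c,C$ are positive absolute constants, $K\ge40$ is a sufficiently large absolute constant, and $d$ is sufficiently large.

Let $S\subset\{1,\dots,d\}$ be an unknown set of $k$ keywords. The label and the risk are

$$
y=\max_{j\in S}x_j,\qquad R(f)=\mathbb E\,(y-f(x))^2 .
$$

Put $q=1/(100k)$. The coordinates in $\{1,\dots,d\}\setminus S$ are independent Bernoulli$(q)$ variables, independent of $x_S$. The law of $x_S$ is arbitrary subject to

$$
\mathbb P(y=1)\le\tfrac1{100},\qquad
\mathbb P(j\text{ is the only keyword present})\ge\tfrac q2,\qquad
\mathbb P(x_i=x_j=1)\le q^2,
\tag{3}
$$

for all $j\in S$ and $i\in S\setminus\{j\}$. Two cases will be used, and both satisfy (3).

- **Independent keywords.** The input has the product law $\mu=\mathrm{Bernoulli}(q)^{\otimes d}$, whatever $S$ is.
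- **Bursty keywords.** Given its size, the set of keywords present is a uniform subset of $S$. Its size has law $\pi(1)=1/200$ and $\pi(\ell)=10^{-5}\ell^{-4}$ for $2\le\ell\le k$, with the remaining mass at $0$.

The network depends on $\theta$ only through $\psi=(b,a,v)\in\mathbb R^{2d+3}$, where

$$
b=\frac{w^\top e_0}{n^{1/2}},\qquad
a_j=\frac{e_0^\top W_Q^\top W_Ke_j}{n^{3/2}},\qquad
v_j=\frac{w^\top W_OW_Ve_j}{n^{3/2}} .
$$

Indeed, $f=b+F$ with $F=\sum_jp_jv_j$ and $p_j\propto x_j\exp(n^{1/2-s}a_j)$. For $s=1/2$, the components of $g=-\nabla_\psi\mathcal L$ are

$$
g^b=\langle r\rangle,\qquad g^a_j=\langle rp_j(v_j-F)\rangle,\qquad g^v_j=\langle rp_j\rangle .
\tag{4}
$$

With $J=\partial\psi/\partial\theta$, the tangent kernel is $\nabla_\psi f(x)^\top JJ^\top\nabla_\psi f(x')$. Its inner factor stays close to $4\Lambda$, where $\Lambda=\mathrm{diag}(\frac12,1,\dots,1)$. This gives the following description of training.

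**Lemma 2.1.** Let $s=1/2$, $n\ge d^K$ and $0\le h\le d^{-K}$. With probability at least $1-Cd^{-1/2}$ over the initialization, $\|\psi(0)\|_\infty\le2\sqrt{\log d}$ and, for every training set and all $t\le d^2$,

$$
\|\psi\|_\infty\le d^2,\qquad \dot\psi=\Lambda g+\omega,\qquad |\omega|\le d^{-10},\qquad \dot{\mathcal L}\le-\tfrac14|g|^2 .
\tag{5}
$$

Moreover, $|\theta(t)-\theta(0)|\le d^{3/2}$ on this interval.

*Proof.* See Appendix A.

Our main result is the following learning guarantee.

**Theorem 2.2.** Let $s=1/2$ and assume (3). Suppose that

$$
M\ge\max\{k,e^{\sqrt{\log d}}\},\qquad M^K\le m\le d,\qquad n\ge d^K,\qquad 0\le h\le d^{-K}.
$$

With probability at least $1-CM^{-1/2}$ over the sample and the initialization,

$$
R(f_{\theta(t)})\le 1/M\qquad\text{for all }t\in[M^{10}d,\;M^{11}d].
$$

*Proof.* See Appendix B.

**Remark 1.** The sample size, training time, error and failure probability do not depend on $n$. The relative displacement of each weight vector and matrix tends to zero as $n\to\infty$.

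**Remark 2.** The proof rests on an identity that holds on every training set. If $j\in S$ and $p_j(x)\neq0$, then $y=1$, so $r=1-b-F$. Hence (4) gives

$$
g^a_j+(1-b-v_j)\,g^v_j=\langle p_jr^2\rangle\ge0\qquad(j\in S).
\tag{6}
$$

It plays a role similar to the balance laws of homogeneous networks [22]. It first forces the keyword scores to grow, and then controls the remaining loss.

We next turn to kernels. A *kernel method* outputs an element of

$$
f_0+\operatorname{span}\{1,\kappa(x^{1},\cdot),\dots,\kappa(x^{m},\cdot)\},
$$

where $x^1,\dots,x^m$ are the training inputs. The coefficients are arbitrary. The function $f_0$ and the kernel $\kappa$ may be random and may depend on the inputs, but not otherwise on $S$ or the labels.

**Theorem 2.3.**

(i) Let the keywords be independent and $S$ uniformly random. For every kernel method and every integer $1\le D\le k$,

$$
\mathbb E\,R(f)\ge0.98\,(100D)^{-D}\big(1-(m+2)(k/d)^D\big).
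$$

(ii) Let the keywords be bursty, with $k\ge9$ and $100k^3\le\sqrt d$. There is an absolute constant $\varepsilon_0>0$ with the following properties.

- Let $\Phi$ map $\{0,1\}^d$ into a Hilbert space, with $\mathbb E_\mu\|\Phi\|^2\le1$. For at least 99% of the sets $S$, every predictor $f=(\beta,\Phi)$ with $R(f)\le\varepsilon_0$ has $\|\beta\|\ge c\,d^{\sqrt k/4}$.
- Let $\mathcal V$ be a linear space of functions with $\dim\mathcal V\le c\,d^{\sqrt k/2}$. For at least 99% of the sets $S$, every $f\in\mathcal V$ has $R(f)>\varepsilon_0$.

*Proof.* See Appendix C.

**Remark 3.** Part (i) uses the standard dimension argument, as in [4,23]. Part (ii) adapts Špalek's dual polynomial for OR [24] and Sherstov's pattern matrix method [25]. Worst-case dimension bounds for disjunctions are due to Klivans and Sherstov [26]. Here the hard distribution must also satisfy (3), so that gradient descent succeeds on it.

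Finally, the usual exponent is the only one that works at infinite width.

**Theorem 2.4.** Let $s\ne1/2$ and $h=0$. Take the data of Theorem 2.3(ii), with $S$ uniformly random. For all fixed $m$ and $t$,

$$
\liminf_{n\to\infty}\mathbb P\big(R(f_{\theta(t)})\ge\varepsilon_0/2\big)\ge0.99 .
$$

*Proof.* See Appendix D.

## 3. Some examples

### 3.1. Sample complexity for independent keywords

Take $M=e^{\sqrt{\log d}}$, $k=\lceil\sqrt{\log d}\rceil$ and $m=\lceil M^K\rceil=d^{o(1)}$. By Theorem 2.2, the network reaches risk $1/M$ with probability tending to one.

With $D=1$, Theorem 2.3(i) shows that any kernel method with this many samples has expected risk at least $0.0098-o(1)$. The zero predictor already has risk at most $0.01$.

Now take $D=\lfloor\log M/(2\log\log M)\rfloor$, so that $(100D)^{-D}\ge M^{-0.6}$. To reach expected risk $1/M$, a kernel method needs

$$
m+2\ge\tfrac12(d/k)^D=d^{\,\Omega(\sqrt{\log d}/\log\log d)} .
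$$

Thus the network uses subpolynomially many samples, and kernels need superpolynomially many.

### 3.2. An exponential gap for bursty keywords

Take $M=d^{1/K}$, $k=\lfloor M\rfloor$, $m=d$ and $h=d^{-K}$. At every width $n\ge d^K$, the network reaches risk $d^{-1/K}$ in polynomially many steps, with high probability.

By Theorem 2.3(ii), a fixed feature map needs dimension and norm $\exp(d^{\Omega(1)})$ to reach the constant risk $\varepsilon_0$. Kernel gradient flow started at zero satisfies $\|\beta(t)\|^2\le t\mathcal L(0)\le t/2$. It therefore needs exponential time, with any number of samples.

The linearization of (1) at initialization also fails at every width, since it lies in a space of dimension at most $2d+4$.

## 4. Conclusions and discussions

An attention layer with the usual score scaling can outperform every kernel at arbitrarily large width in the NTK parametrization. No change to the initialization or to gradient descent is needed.

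The results concern one head without normalization or a feed-forward block, trained for a prescribed range of times. The lower bounds are for squared error; a thresholded linear function represents a disjunction exactly. We have not optimized the constants, and specialized algorithms learn disjunctions from fewer samples [27]. The factor $e^{O(\sqrt{\log d})}$ comes from the largest initial attention scores. We do not know whether it is necessary for this network.

## Appendix A. Proof of Lemma 2.1

We use standard Gaussian and sub-Gaussian concentration bounds [28].

**Initial values.** Except with probability $Ce^{-cn}$, the vector $w$, the four weight matrices and the matrix $(e_0,\dots,e_d)$ have operator norm at most $3\sqrt n$.

Given all parameters except $W_Q$, the variable $a_j$ is centered Gaussian with variance $n^{-3}|e_0|^2|W_Ke_j|^2$. Given all parameters except $w$, the variables $b$ and $v_j$ are centered Gaussian with variances $|e_0|^2/n$ and $n^{-3}|W_OW_Ve_j|^2$. Each variance is a product of at most three variables with law $\chi^2_n/n$. So all variances are at most $1.1$, except with probability $Cde^{-cn}$.

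A union bound gives $\|\psi(0)\|_\infty\le2\sqrt{\log d}$ with probability $1-O(d^{-0.8})$. In particular, $\mathcal L(0)\le C\log d$.

**The inner Gram matrix.** Each coordinate $\psi_i$ is a normalized product of two or four blocks of $\theta$. If these blocks have operator norm at most $B\sqrt n$, with $B\ge1$, the product rule gives

$$
|\nabla\psi_i|\le CB^3,\qquad\|\nabla^2\psi_i\|\le CB^2n^{-1/2}.
\tag{7}
$$

At initialization, the smallest such $B$ has all moments bounded uniformly in $n$. The Gaussian Poincaré inequality, $\operatorname{Var}X\le\mathbb E|\nabla X|^2$, therefore shows that each entry of $JJ^\top$ has variance at most $C/n$.

For multilinear monomials $X_I,X_{I'}$ in independent standard Gaussians,

$$
\mathbb E\,\nabla X_I^\top\nabla X_{I'}=|I|\,\mathbf 1_{I=I'} .
$$

The coordinate $b$ is a normalized sum of $n$ monomials of degree two. Each other coordinate is a normalized sum of $n^3$ monomials of degree four. No monomial occurs twice. The only terms that are not multilinear occur in $a_0$, and their sum is

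$$
n^{-3/2}\sum_{i,l}(W_Q)_{il}(W_K)_{il}(e_0)_l^2 .
$$

Its gradient has mean square $10/n$. It follows that $\mathbb E\|JJ^\top-4\Lambda\|_F^2\le Cd^2/n$. Hence $\|JJ^\top-4\Lambda\|\le d^2n^{-1/2}$ at initialization, except with probability $C/d^2$.

On the ball $|\theta-\theta(0)|\le d^{3/2}$, (7) holds with $B=4$. For any two points $\theta,\tilde\theta$ of this ball, we obtain

$$
\|J(\theta)\|\le3,\qquad
\big\|\tfrac14J(\theta)J(\tilde\theta)^\top-\Lambda\big\|\le Cd^2n^{-1/2},\qquad
\|\psi(\theta)\|_\infty\le d^2.
\tag{8}
$$

**The trajectory.** On the cube $\|\psi\|_\infty\le d^2$, the function $f$ and its first and second partial derivatives in $\psi$ are bounded by $Cd^2$. Thus $|g|$ and the Lipschitz constant of $g$ are at most $Cd^5$.

Suppose the trajectory has stayed in the ball up to time $t$. Let $\tilde\theta$ be the latest iterate, with $\tilde\theta=\theta(t)$ if $h=0$. Let $\tilde g$ be the value of $g$ there. Then $\dot\theta=\frac14J(\tilde\theta)^\top\tilde g$, so

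$$
|\dot\theta|\le|\tilde g|,\qquad |g-\tilde g|\le Cd^5h|\tilde g|,\qquad|\tilde g|\le2|g| .
$$

By (8), $\dot\psi=\Lambda g+\omega$ with

$$
|\omega|\le C(d^2n^{-1/2}+d^5h)|g|\le d^{-16}|g| .
$$

This proves (5) up to time $t$. For $t\le d^2$, Cauchy–Schwarz then gives

$$
|\theta(t)-\theta(0)|\le2\int_0^t|g|\le4\sqrt{t\mathcal L(0)}\le Cd\sqrt{\log d}<d^{3/2}.
$$

So the trajectory does not reach the boundary of the ball by time $d^2$. ∎

## Appendix B. Proof of Theorem 2.2

Put $T=M^{11}d\le d^2$ and $\eta=m^{-1/4}\ge d^{-1/4}$. We write $O^*(X)$ for a quantity bounded in absolute value by $M^CX$, where $C$ **does not depend on $K$**. Since $\eta\le M^{-K/4}$, choosing $K$ last makes each of the finitely many $O^*(\eta)$ bounds below at most $M^{-2}$.

Both $1/q$ and $\log d$ are $O^*(1)$. By (5),

$$
\int_0^T|g|^2=O^*(1),\qquad\int_0^T|g|=O^*(\sqrt d).
\tag{9}
$$

Call $\mathcal B=\{0,\dots,d\}\setminus S$ the background. For $j\in\mathcal B$, let $q_j=\mathbb Ex_j$ and $\xi_j=x_j-q_j$. We work on the event of Lemma 2.1 and on the following events.

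1. We have $|v_j(0)|\le2\sqrt{\log M}$ for all $j\in S$, and $\big|\sum_{j\in\mathcal B}q_je^{a_j(0)}v_j(0)\big|\le M^3\sqrt d$.
2. Every training document has at least $qd/2$ background tokens. At least half of the documents have $y=0$. For each $j\in S$, a fraction at least $q/4$ have $j$ as their only keyword.
3. The $m\times|\mathcal B|$ matrix of sampled values $\xi_j$ has operator norm at most $C\sqrt d$.

The first bound in event 1 follows from the conditional Gaussian tails of Appendix A and $k\le M$. For the second, condition on all parameters except $w$. Since $e^{a_j(0)}\le M^2$, the operator norm bounds show that the sum is centered Gaussian with variance at most $CdM^4$. Event 2 follows from Chernoff's bound. Event 3 is the usual norm bound for a matrix with independent centered bounded entries, because $m\le d$. The total failure probability is $O(M^{-1/2})$.

Let $Z_0=\sum_{j\in\mathcal B}q_je^{a_j(0)}$, which lies in $[dM^{-4},dM^3]$. Define

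$$
\alpha_j=\frac{e^{a_j}}{Z_0},\qquad
z(x)=\sum_{j\in\mathcal B}x_j\alpha_j,\qquad
\nu(x)=\sum_{j\in\mathcal B}x_j\alpha_jv_j .
$$

Then

$$
Z=z+\sum_{i\in S}x_i\alpha_i,\qquad
p_j=\frac{x_j\alpha_j}{Z},\qquad
F=\frac{\nu+\sum_{i\in S}x_i\alpha_iv_i}{Z}.
\tag{10}
$$

A superscript $\circ$ means that $(z,\nu)$ is replaced by $(1,0)$ in these formulas. For $j\in S$, put

$$
P_j=\frac{\alpha_j}{1+\alpha_j},\qquad U_j=P_jv_j .
$$

Thus $f^\circ=b$ on documents without keywords, and $f^\circ=b+U_j$ when $j$ is the only keyword. Expectations below are over a fresh document, with the parameters held fixed.

The first lemma shows that the background barely moves.

**Lemma B.1.** Outside a further event of probability $1/d$, the following hold for all $t\le T$.

(a) We have $b=O^*(1)$. On the training documents, $r,F=O^*(1)$ and $M^{-9}\le z\le M^9$. Also $\langle\nu^2\rangle=O^*(\eta^2)$.

(b) For $j\in S$,

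$$
\langle r^2\rangle=\mathbb E(r^\circ)^2+O^*(\eta),\qquad
g^b=\mathbb Er^\circ+O^*(\eta),\qquad
g^v_j=\mathbb E[r^\circ p_j^\circ]+O^*(\eta P_j).
$$

(c) $\mathbb E(f-f^\circ)^2=O^*(\eta^2)$.

*Proof.* Let $t_*$ be the first time at which some background coordinate $a_j$ or $v_j$ has moved by $\eta$. Set $t_*=T$ if this does not happen by time $T$. We first work on $[0,t_*]$.

*Step 1: the background sums.* For $j\in\mathcal B$, we have $M^{-6}\le d\alpha_j\le M^7$ and $|v_j|\le M$. So every document with at least $qd/2$ background tokens satisfies

$$
(z,\nu)\in\mathcal Q:=[M^{-9},M^9]\times[-M^9,M^9].
$$

Let $\bar z=\mathbb Ez$ and $\bar\nu=\mathbb E\nu$. Initially $\bar z=1$ and $\bar\nu=O^*(d^{-1/2})$. Hence

$$
|\bar z-1|+|\bar\nu|=O^*(\eta).
\tag{11}
$$

The vectors $(\alpha_j)_{j\in\mathcal B}$ and $(\alpha_jv_j)_{j\in\mathcal B}$ have Euclidean norm $O^*(d^{-1/2})$. Event 3 therefore gives

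$$
\big\langle(z-\bar z)^2+(\nu-\bar\nu)^2\big\rangle^{1/2}=O^*(m^{-1/2})=O^*(\eta^2).
\tag{12}
$$

*Step 2: bounds on $b$ and $U_j$.* The loss is $O^*(1)$. By event 2, some training document with $y=0$ has $r=O^*(1)$. There $r=-b-\nu/z$, so $b=O^*(1)$.

Likewise, some training document whose only keyword is $j$ has $r=O^*(1)$. There

$$
\alpha_jv_j=(1-b-r)(z+\alpha_j)-\nu .
$$

Dividing by $1+\alpha_j$ gives $U_j=O^*(1)$. Fix an absolute constant $C_0$ with $|b|,|U_j|\le M^{C_0}$.

Now regard $(z,\nu)\in\mathcal Q$ as free variables in (10). We have $1/Z\le M^9$ and $p_j\le M^9P_j$ for $j\in S$. Thus $F=O^*(1)$. Moreover,

$$
\partial_z(1/Z)=-1/Z^2,\qquad\partial_zF=-F/Z,\qquad\partial_\nu F=1/Z,\qquad\partial_zp_j=-p_j/Z .
$$

So each of the functions

$$
r,\qquad r^2,\qquad r/Z,\qquad rF/Z,\qquad rp_j/P_j\quad(j\in S)
\tag{13}
$$

is $O^*(1)$ and is $O^*(1)$-Lipschitz in $(z,\nu)\in\mathcal Q$.

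*Step 3: uniform sampling bounds.* When $(z,\nu)$ is constant, the functions (13) depend only on $x_S$. Consider the deterministic class obtained by letting $(z,\nu)$ range over $\mathcal Q$, and letting $b,v_i,\log\alpha_i$ $(i\in S)$ range over $[-2d^2,2d^2]$, subject to $|b|,|U_i|\le M^{C_0}$.

On the whole parameter box, these functions are $d^{O(1)}$-Lipschitz in their $2k+3$ parameters. The class thus has a $d^{-1}$-net in the supremum norm, consisting of $\exp(O(k\log d))$ of its own members. These members are $O^*(1)$. Each $\xi_j$ is centered and independent of $x_S$. Hoeffding's inequality and a union bound give, with probability at least $1-1/d$,

$$
|\langle\varphi\rangle-\mathbb E\varphi|+\max_{j\in\mathcal B}|\langle\xi_j\varphi\rangle|=O^*(\eta^2)
\tag{14}
$$

for all $\varphi$ in the class.

*Step 4: the background gradient.* Let $\varphi$ be $r/Z$ or $rF/Z$, evaluated at the true values $(z(x),\nu(x))$. Replacing these values by $(\bar z,\bar\nu)$ and using (12) and (14), we find $\langle\xi_j\varphi\rangle=O^*(\eta^2)$.

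To bound $\langle\varphi\rangle$, use $\sum_jp_j=1$ and $\sum_jp_j(v_j-F)=0$. They give the exact identities

$$
\Big\langle\frac{rz}Z\Big\rangle=g^b-\sum_{i\in S}g_i^v,\qquad
\Big\langle\frac{r(zF-\nu)}Z\Big\rangle=\sum_{i\in S}g_i^a .
$$

By (12), the left sides equal $\bar z\langle r/Z\rangle$ and $\bar z\langle rF/Z\rangle-\bar\nu\langle r/Z\rangle$, up to $O^*(\eta^2)$. With (11), this yields $\langle\varphi\rangle=O^*(\eta^2+|g|)$. The same bound follows for $\langle x_j\varphi\rangle=q_j\langle\varphi\rangle+\langle\xi_j\varphi\rangle$.

For $j\in\mathcal B$, (4) reads

$$
g^v_j=\alpha_j\langle x_jr/Z\rangle,\qquad g^a_j=v_jg_j^v-\alpha_j\langle x_jrF/Z\rangle .
$$

Both are $O^*((\eta^2+|g|)/d)$. By (5) and (9), each background coordinate moves by at most

$$
O^*(\eta^2+d^{-1/2})=O^*(\eta^2)<\eta .
$$

Therefore $t_*=T$.

*Step 5: the conclusions.* Part (a) follows from Steps 1 and 2. For (b), replace $(z(x),\nu(x))$ by $(1,0)$ using (11) and (12), and then apply (14).

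For a fresh document, independence gives $\operatorname{Var}z+\operatorname{Var}\nu=O^*(1/d)$. If the document has at least $qd/2$ background tokens, then $|f-f^\circ|=O^*(|z-1|+|\nu|)$. The other documents have total probability at most $e^{-cqd}$, and $|f|,|f^\circ|\le2d^2$ always. Together with (11), this proves (c). ∎

The second lemma shows that every keyword is found and is never lost.

**Lemma B.2.** We have $U_j(t)\ge1/2$ for all $j\in S$ and $t\in[M^{10}d/2,\,T]$.

*Proof. Step 1: the bias fits the mean.* As long as the two coordinates of a keyword have moved by at most $1$, we have $\alpha_j=O^*(1/d)$. By Lemma B.1(a), their speeds are then $O^*(1/d)$. So they move by $O^*(d^{-1/2})<1$ during $[0,\sqrt d]$. On this interval, $U_j=O^*(1/d)$ and $f^\circ=b+O^*(1/d)$.

By (9), there is $t_0\le\sqrt d$ with $|g(t_0)|=O^*(d^{-1/4})$. At that time, Lemma B.1(b) gives $\mathbb Er^\circ=O^*(\eta)$. Hence

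$$
\mathbb E(r^\circ)^2=\operatorname{Var}y+O^*(\eta)\le0.01+O^*(\eta).
$$

The training loss is nonincreasing, so Lemma B.1(b) implies $\mathbb E(r^\circ)^2\le0.02$ throughout $[t_0,T]$. Restricting this expectation to documents with no keyword, and then to those with exactly one, gives

$$
0.99\,b^2\le0.02,\qquad\frac q2\sum_{i\in S}(1-b-U_i)^2\le0.02 .
$$

By Cauchy–Schwarz and $kq=0.01$,

$$
|b|\le0.15,\qquad q\sum_{i\in S}|U_i|\le0.0115+0.02<0.032 .
\tag{15}
$$

*Step 2: a positive gradient.* Suppose that $t\ge t_0$ and $U_j\le1/2$. Since $0\le p_i^\circ\le x_iP_i$, on the event $x_j=1$ we have

$$
r^\circ\ge0.35-\sum_{i\in S\setminus\{j\}}x_i|U_i| .
$$

By (3) and (15),

$$
\mathbb E[r^\circ p_j^\circ]\ge0.35\cdot\frac q2P_j-q^2P_j\sum_{i\in S}|U_i|\ge0.14\,qP_j .
$$

Lemma B.1(b) and identity (6) now yield

$$
g_j^v\ge\frac{qP_j}8,\qquad g^a_j\ge(v_j+b-1)\,g^v_j\ge(v_j-1.15)\,g_j^v .
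\tag{16}
$$

*Step 3: reaching $U_j=1/2$.* Let $t_j$ be the first time after $t_0$ with $U_j=1/2$, or $T$ if there is none. On $[t_0,t_j]$, (5) and (16) give

$$
\frac d{dt}\Big(a_j-\tfrac12(v_j-2)^2\Big)\ge-(3+|v_j|)|\omega|\ge-2d^{-8}.
$$

At time $t_0$, we have $a_j\ge-2\log M-1$ and $|v_j|\le2\sqrt{\log M}+1$. So the quantity in parentheses stays above $-5\log M$. Since $Z_0\le dM^3$,

$$
\alpha_j\ge M^{-8}d^{-1}e^{(v_j-2)^2/2}.
\tag{17}
$$

In particular $qP_j\ge d^{-3}$, and so $\dot v_j\ge qP_j/10>0$.

If $v_j\ge1$ on this interval, then $P_j\le1/2$ and $\alpha_j\le1$. Thus in all cases $1/P_j\le\mathbf 1_{v_j<1}+2/\alpha_j$. Changing variables from $t$ to $v_j$ and using (17), we obtain

$$
t_j-t_0\le\frac{10}q\Big(2\sqrt{\log M}+2+2M^8d\int_{\mathbb R}e^{-(v-2)^2/2}\,dv\Big)\le CM^9d .
$$

Hence $t_j\le M^{10}d/2$.

*Step 4: staying above $1/2$.* Suppose $U_j=1/2$ at a time $t\ge t_0$. Then $v_j>0$ and $P_j=1/(2v_j)\ge d^{-2}/2$. By (16),

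$$
\begin{aligned}
\dot U_j&=P_j\dot v_j+P_j(1-P_j)v_j\dot a_j\\
&\ge P_jg_j^v\big[1+(1-P_j)v_j(v_j-1.15)\big]-2|\omega| .
\end{aligned}
$$

Since $v(v-1.15)\ge-1/3$, this is at least $qP_j^2/12-2d^{-10}>0$. So $U_j$ cannot cross $1/2$ downward. ∎

*Proof of Theorem 2.2.* Integrate (6), using (5), (9) and $b=O^*(1)$. For $j\in S$ and $t\le T$,

$$
\int_0^t\langle p_jr^2\rangle+\tfrac12v_j(t)^2
\le\tfrac12v_j(0)^2+\int_0^t\big((1+|1-b|)|g|+|v_j||\omega|\big)=O^*(\sqrt d).
\tag{18}
$$

In particular, $v_j=O^*(d^{1/4})$. On $I=[M^{10}d/2,\,M^{10}d]$, Lemma B.2 then gives $1/P_j\le2v_j=O^*(d^{1/4})$.

If a training document contains the keyword $j$, then

$$
\sum_{i\in S}p_i\ge\frac{\alpha_j}{z+\alpha_j}\ge M^{-9}P_j .
$$

Thus $y\le O^*(d^{1/4})\sum_{i\in S}p_i$ on the training set at all times in $I$. Summing (18) over $S$ gives $\int_I\langle yr^2\rangle=O^*(d^{3/4})$. By (9), there is a time $\hat t\in I$ at which

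$$
\langle yr^2\rangle+|g|^2=O^*(d^{-1/4})=O^*(\eta).
$$

At that time, $\langle(1-y)r\rangle=g^b-\langle yr\rangle=O^*(\eta^{1/2})$. The documents with $y=0$ form at least half of the sample, and on them $r=-b-\nu/z$. Lemma B.1(a) gives $b=O^*(\eta^{1/2})$, and then $\langle(1-y)r^2\rangle=O^*(\eta)$.

The training loss is therefore $O^*(\eta)$ at $\hat t$, and hence on $[\hat t,T]$. By Lemma B.1(b) and (c), on this interval

$$
R(f)\le2\,\mathbb E(r^\circ)^2+2\,\mathbb E(f-f^\circ)^2=O^*(\eta)\le1/M .\qquad∎
$$

## Appendix C. Proof of Theorem 2.3

Let $\chi_j=(x_j-q)/\sqrt{q(1-q)}$ and $\chi_A=\prod_{j\in A}\chi_j$ for $A\subset\{1,\dots,d\}$. These functions form an orthonormal basis of $L^2(\mu)$, and $|\chi_A|\le q^{-|A|/2}$. For uniform $S$, we have $\mathbb P(A\subset S)\le(k/d)^{|A|}$.

**Part (i).** Expand

$$
1-y=\prod_{j\in S}\big(1-q-\sqrt{q(1-q)}\,\chi_j\big).
$$

The degree-$D$ component of $y$ is $y_{S,D}=c_D\sum_{A\subset S,\,|A|=D}\chi_A$, where $c_D$ does not depend on $S$. Its squared norm is

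$$
w_D=\binom kDq^D(1-q)^{2k-D}\ge0.98\,(100D)^{-D}.
$$

In the basis $(\chi_A)_{|A|=D}$, the operator $\mathbb E_S[y_{S,D}\otimes y_{S,D}]$ has nonnegative entries $c_D^2\,\mathbb P(A\cup A'\subset S)$. Each row sums to $w_D\,\mathbb P(A\subset S)$. So its norm is at most $w_D(k/d)^D$.

Condition on the training inputs, the kernel and $f_0$. These are independent of $S$. The degree-$D$ component of the output lies in a fixed space of dimension at most $m+2$. Let $\Pi$ be the orthogonal projection onto that space. Then

$$
\mathbb E_SR(f)\ge w_D-\mathbb E_S\|\Pi y_{S,D}\|^2\ge w_D\big(1-(m+2)(k/d)^D\big).
$$

This proves (i), the claim being trivial when the last factor is negative.

**Part (ii).** Let $D=\lfloor\sqrt k\rfloor\ge3$ and $\mathcal T=\{0,1,4,\dots,D^2\}\cup\{2,3,5\}$. Define

$$
\lambda(\ell)=\frac{\prod_{u\in\mathcal T\setminus\{0\}}(-u)}{\prod_{u\in\mathcal T\setminus\{\ell\}}(\ell-u)}\qquad(\ell\in\mathcal T),
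$$

and $\lambda=0$ elsewhere. Then $\lambda(0)=1$. These are the weights of a divided difference, up to a common factor. Hence $\sum_\ell\lambda(\ell)Q(\ell)=0$ for every polynomial $Q$ of degree at most $D$.

For $1\le i\le D$,

$$
\prod_{0\le j\le D,\ j\ne i}|i^2-j^2|=\tfrac12(D+i)!\,(D-i)!\ge\tfrac12(D!)^2 .
$$

Therefore $|\lambda(i^2)|\le60/|(i^2-2)(i^2-3)(i^2-5)|$.

For $\ell\in\{2,3,5\}$, we have $|\lambda(\ell)|\le30/\prod_{j=1}^D|1-\ell/j^2|\le C$, because the infinite product converges and has no zero factor. So $|\lambda(\ell)|\le C\ell^{-3}$ for all $\ell\ge1$.

Let $\mathcal D_S$ be the bursty input law, and let $|x_S|$ be the number of keywords present. Put $\rho_S(x)=\lambda(|x_S|)/\pi(|x_S|)$. Under $\mathcal D_S$,

$$
\mathbb E\rho_S^2=\sum_\ell\frac{\lambda(\ell)^2}{\pi(\ell)}\le C,\qquad
\mathbb E[\rho_Sy]=\sum_{\ell\ge1}\lambda(\ell)=-1 .
\tag{19}
$$

If $A\not\subset S$, then $\mathbb E[\rho_S\chi_A]=0$ by independence of the background. If $A\subset S$, then $\mathbb E[\chi_A\mid|x_S|=\ell]$ is a polynomial in $\ell$ of degree at most $|A|$. Indeed, a product of $i$ distinct keyword coordinates has conditional mean $\binom\ell i/\binom ki$. Thus $\mathbb E[\rho_S\chi_A]$ vanishes unless $A\subset S$ and $|A|>D$. In all cases, its absolute value is at most $Cq^{-|A|/2}$.

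Write $\Phi=\sum_A\Phi_A\chi_A$, so that $\sum_A\|\Phi_A\|^2\le1$. Put $G_S=\mathbb E_{\mathcal D_S}[\rho_S\Phi]$. Averaging over $S$ and applying Cauchy–Schwarz gives

$$
\begin{aligned}
\mathbb E_S\|G_S\|
&\le C\sum_{|A|>D}\mathbb P(A\subset S)\,q^{-|A|/2}\|\Phi_A\|\\
&\le C\Big(\sum_{i>D}\binom ki\Big(\frac k{qd}\Big)^i\Big)^{1/2}
\le C\Big(\sum_{i>D}\Big(\frac{100k^3}d\Big)^i\Big)^{1/2}\le Cd^{-\sqrt k/4}.
\end{aligned}
$$

By Markov's inequality, $\|G_S\|\le Cd^{-\sqrt k/4}$ for at least 99% of the sets $S$, after enlarging $C$. For such a set and $f=(\beta,\Phi)$, (19) gives

$$
1\le|\mathbb E[\rho_S(y-f)]|+|(\beta,G_S)|\le C\sqrt{R(f)}+Cd^{-\sqrt k/4}\|\beta\| .
$$

Choose $\varepsilon_0\le1$ with $C\sqrt{\varepsilon_0}\le1/2$. This proves the norm bound.

For the dimension bound, let $\phi_1,\dots,\phi_N$ be an $L^2(\mu)$-orthonormal basis of $\mathcal V$, and take $\Phi=N^{-1/2}(\phi_1,\dots,\phi_N)$. Under $\mu$, the probability of $\ell$ keywords is at most $100^{-\ell}/\ell!\le C\pi(\ell)$. Hence $\mu\le C\mathcal D_S$.

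If $f\in\mathcal V$ and $R(f)\le1$, it follows that $\|f\|_{L^2(\mu)}\le C$. Its coefficient vector then has $\|\beta\|\le C\sqrt N$. The norm bound completes the proof. ∎

## Appendix D. Proof of Theorem 2.4

Fix $d,m,t$, and put $\gamma=n^{1/2-s}$. All estimates below are uniform on $[0,t]$ as $n\to\infty$.

The map $\theta\mapsto\psi$ does not depend on $s$, and $\psi(0)=O_{\mathbb P}(1)$. Hence $\mathcal L(0)=O_{\mathbb P}(1)$. Along gradient flow, the displacement of $\theta$ is at most $\sqrt{t\mathcal L(0)}$. The moment bound and (7) in Appendix A give

$$
\psi=O_{\mathbb P}(1),\qquad\dot\psi=(\Lambda+o_{\mathbb P}(1))\,g .
$$

Here $g$ is given by (4), with an extra factor $\gamma$ in $g^a$.

If $s>1/2$, then $\gamma a\to0$ in probability. So $p_j(x)$ converges to $p_j^0(x)=x_j/\sum_ix_i$.

If $s<1/2$, let $\Delta=\min_{i\ne j}|a_i(0)-a_j(0)|$. Each difference is conditionally centered Gaussian, with variance tending to $2$. Thus $1/\Delta=O_{\mathbb P}(1)$.

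As long as every $a_j$ has moved by at most $\Delta/4$, the highest-scoring token of each document has attention weight at least $1-de^{-\gamma\Delta/2}$. Consequently,

$$
|g^a|=O_{\mathbb P}(1)\,\gamma e^{-\gamma\Delta/2}=o_{\mathbb P}(1),\qquad g^b,\ g^v=O_{\mathbb P}(1).
$$

Since $\Lambda$ is diagonal, $\dot a=o_{\mathbb P}(1)$. With probability tending to one, the displacement therefore stays below $\Delta/4$ up to time $t$. In this case let $p^0_j(x)$ indicate the token of $x$ with the highest initial score. Again $p_j(x)-p_j^0(x)\to0$ in probability.

In both cases, $f_{\theta(t)}$ is within $o_{\mathbb P}(1)$, uniformly in $x$, of

$$
\mathcal V=\operatorname{span}\{1,p_0^0,\dots,p_d^0\}.
$$

This space is independent of $S$, and its dimension is at most $d+2\le c\,d^{\sqrt k/2}$. Applying Theorem 2.3(ii) conditionally on the initialization proves the claim. ∎
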